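# The number of turning coordinates in the restricted inverse optimal value problem under weighted $l_1$ norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many linear pieces the optimal value of the restricted inverse optimal value problem (*RIOVLP*$_1$) can have as a function of the target value $K$. The slopes of its bounded pieces are the turning coordinates of Jia, Guan, Qian and Pardalos. For a unimodular matrix with $n$ columns, integral weights $d$ and an integral given solution $x^0$, there are $O(n^2d_{max}x^0_{max})$ of them. We show that the product $d_{max}x^0_{max}$ is essentially unavoidable. Firstly, we construct a small flow network which recovers the numerator and denominator of its parameter. Secondly, for every fixed $\varepsilon>0$, we obtain Hitchcock problems with $(\log L)^{O(1)}$ variables and $d_{max},x^0_{max}=O(L^{1+\varepsilon})$ in which *every* fraction in $[-1,1]$ with denominator at most $L$ is a turning coordinate. Their number is nearly quadratic in the data, whereas the classical exponential examples for parametric flows give a linear number. Finally, we prove that the maximum number for the $N\times N$ assignment problem under unit $l_1$ norm is $N^{3-o(1)}$.

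*Keywords:* Inverse optimization, Restricted inverse optimal value problem, Parametric minimum cost flow, Farey fractions

## 1. Introduction

Inverse combinatorial optimization goes back to the work of Burton and Toint (1992) on shortest paths. Many of its problems can be treated together through the linear program

$$(LP_c)\qquad \min\{cx \mid Ax=b,\ x\ge 0\},$$

where $A$ has $m$ rows and $n$ columns. Zhang and Liu (1996) and Ahuja and Orlin (2001) sought the least change of $c$ which makes a given feasible solution $x^0$ optimal. Ahmed and Guan (2005) prescribed the optimal value instead of the solution.

Jia et al. (2023) prescribed both. Given weights $d>0$ and a value $K$, their problem is

$$(RIOVLP_1)\qquad \Phi(K):=\min\Big\{\sum_{j=1}^n d_j|\bar c_j-c_j| \ \Big|\ x^0 \text{ is optimal for } (LP_{\bar c}),\ \bar cx^0=K\Big\}.$$

They reduced it to a search among the *turning coordinates* of a concave piecewise linear function $\psi(z)$. For unimodular $A$ and integral $d,x^0$, they showed that these lie in a set $TC$ of fractions with numerators $O(nd_{max})$ and denominators $O(nx^0_{max})$. Here $d_{max}$ and $x^0_{max}$ are the largest entries of $d$ and $x^0$. They noted that an element of $TC$ need not be a turning coordinate, but did not ask how much of $TC$ can occur in one instance.

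For network problems, evaluating $\psi$ is a parametric minimum cost flow problem. Zadeh (1973) showed that such problems can have exponentially many breakpoints. Disser and Skutella (2015) simplified his networks and encoded NP-hard problems in them. These networks send the parametric flow from one source to one sink. With integral capacities, their breakpoints are therefore integers, and there are at most as many as the total capacity. Carstensen (1983) and Ruhe (1988) gave superpolynomial lower bounds in terms of the dimension for related problems; see also the survey of Nemesch et al. (2025). We know of no earlier family of networks with scaled supplies whose number of breakpoints exceeds $\mathrm{poly}(n)\cdot L$, where $L$ bounds the integral capacities and supplies. It is thus natural to ask whether $\psi$ always has at most $\mathrm{poly}(n)(d_{max}+x^0_{max})$ turning coordinates.

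In this paper, we answer this question in the negative and determine the correct exponent. For positive integers $D$ and $X$, let

$$F(D,X)=\{p/q \mid p,q\in\mathbb Z,\ 1\le q\le X,\ |p/q|\le D/X\}.$$

The turning coordinates always lie in such a set with $D=\|d\|_1$ and $X\le\|x^0\|_1$ (Theorem 1). Conversely, all elements of $F(D,X)$ are turning coordinates of a single Hitchcock problem of polylogarithmic size. Its $d_{max}$ and $x^0_{max}$ exceed $D$ and $X$ only by a factor $O(\max\{D,X\}^{\varepsilon})$ (Theorem 3). The underlying result on parametric flows (Theorem 2) also gives the worst-case exponent for the assignment problem with unit weights (Theorem 4).

We use three known devices. Repeated folding of an interval underlies Zadeh's networks and the depth separation of Telgarsky (2016). Simulating a Boolean circuit by flows, with larger amounts at gates that are used more often, is due to Goldschlager et al. (1982). Performing Euclid's algorithm in blocks of digits is an idea of Lehmer (1938). A direct Boolean simulation needs supplies of order at least $L^2$ to tell apart fractions with denominator about $L$, and so gives no superlinear bound. The new step is to compute with amounts of flow far smaller than one, using thresholds which the network produces itself.

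The remaining sections are arranged as follows. Section 2 recalls the model and gives the upper bound. Section 3 constructs the network. Section 4 treats the Hitchcock and assignment problems, and Section 5 lists some open questions. Throughout, logarithms are to base 2, $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$.

## 2. Properties of the turning coordinates

In this section, we relate turning coordinates to the function $\Phi$, bound their number, and record a penalty lemma.

### 2.1. The sub-problem and the function $\Phi(K)$

Let $J=\{j\mid x^0_j=0\}$ and $\bar J=\{j\mid x^0_j>0\}$. The sub-problem of Jia et al. (2023) is

$$(D^z)\qquad \psi(z)=\max\{cy \mid Ay=0,\ -d_j\le y_j\le 0\ (j\in J),\ |y_j-zx^0_j|\le d_j\ (j\in\bar J)\}.$$

They showed by duality that $\Phi(K)=\max_z\{\psi(z)+(K-cx^0)z\}$, and called a maximizer a *critical value*. Substituting $w=zx^0-y$ gives $\psi(z)=z\,cx^0-h(z)$, where

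$$h(z)=\min\{cw \mid Aw=zb,\ 0\le w_j\le d_j\ (j\in J),\ -d_j\le w_j\le d_j\ (j\in\bar J)\}. \tag{2.1}$$

The function $h$ is convex and piecewise linear, and $\Phi(K)=\max_z\{Kz-h(z)\}$.

**Definition 1.** A **turning coordinate** of a continuous piecewise linear function is an interior point of its domain at which the left and right slopes differ.

The functions $\psi$ and $h$ have the same turning coordinates. Suppose $h$ has slopes $K_1<K_2$ on the two sides of $z$. Then $z$ is the only critical value for every $K\in(K_1,K_2)$, and $\Phi$ has slope $z$ there. Hence the turning coordinates are exactly the slopes of the bounded linear pieces of $\Phi$.

### 2.2. An upper bound when $A$ is unimodular

**Assumption 1.** The matrix $A$ is integral with full row rank, and each of its bases has determinant $\pm1$. The vectors $x^0$ and $d$ are integral, and $b\ne0$.

Network problems satisfy the condition on $A$ after redundant rows are deleted. The next theorem is a small refinement of Lemma 1 of Jia et al. (2023).

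**Theorem 1.** *Suppose Assumption 1 holds, and let $\sigma=\max_B\|B^{-1}b\|_\infty$ over all bases $B$. Then $1\le\sigma\le\|x^0\|_1$, and every turning coordinate of $\psi$ lies in $F(\|d\|_1,\sigma)$. In particular, there are at most $\|d\|_1(\sigma+1)+1$ of them.*

**Proof.** By Cramer's rule, $B^{-1}A$ has entries in $\{0,\pm1\}$. Hence $B^{-1}b=B^{-1}Ax^0$ is a nonzero integral vector with entries at most $\|x^0\|_1$ in absolute value. If $w$ is feasible in (2.1), then $zB^{-1}b=B^{-1}Aw$ for every $B$, so $|z|\sigma\le\|d\|_1$.

Let $z$ be a turning coordinate, and let $B$ be a primal and dual feasible basis of (2.1) at $z$. The $i$-th basic variable equals $z(B^{-1}b)_i$ plus an integer. Some basic variable with $(B^{-1}b)_i\neq0$ is at a bound, since otherwise $B$ stays optimal near $z$ and $h$ is affine there. Thus $z(B^{-1}b)_i\in\mathbb Z$, and $z$ has denominator at most $\sigma$. Finally, $|F(D,X)|\le1+\sum_{q\le X}2qD/X=D(X+1)+1$. $\square$

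For the shortest path problem $\sigma=1$, so there are at most $2\|d\|_1+1$ turning coordinates. A superlinear example must therefore have more than one source or sink.

### 2.3. Arcs with large costs

**Lemma 1.** *In a minimum cost flow problem with lower and upper bounds, let $P$ be a set of arcs, each of cost $M>\sum_{e\notin P}|c_e|$. If some feasible flow has all arcs of $P$ at their lower bounds, then so does every optimal flow.*

**Proof.** Let $w'$ be such a flow and let $w$ be optimal. Decompose the circulation $w-w'$ into simple cycles whose signs agree with it. If $w_e>w'_e$ for some $e\in P$, then one of these cycles contains $e$. It traverses all its arcs of $P$ forwards, so it has positive cost. Subtracting it from $w$ gives a cheaper feasible flow, a contradiction. $\square$

## 3. Construct a network which turns at every fraction

Consider a directed network $(V,E)$ with integral costs $c_e$, positive integral capacities $U_e$, and integral supplies $\beta_i$ of sum zero. Put

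$$g(z)=\min\Big\{\sum_{e\in E}c_ew_e \ \Big|\ \sum_{e\text{ leaves }i}w_e-\sum_{e\text{ enters }i}w_e=z\beta_i\ (i\in V),\ 0\le w_e\le U_e\ (e\in E)\Big\}.$$

In this section, we make every element of $F(D,X)$ a turning coordinate of $g$. Firstly, we show that networks simulate circuits in which no value is used twice. Secondly, we identify $q\zeta-p$ as a shortest vector of a lattice determined by the digits of $p/q$. Thirdly, we compute the coefficients of this vector by a circuit with real constants. Then we remove the real constants and produce the function $q\zeta-p$ itself near $\zeta=p/q$. Its positive part turns at $p/q$, which finally gives the theorem.

### 3.1. Flow circuits

**Definition 2.** A **flow circuit** is a finite acyclic circuit in which each wire is produced by one gate and consumed by at most one gate. Each wire carries a function of a real variable $\zeta$. There are four kinds of gates:

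- an *input* produces $a\zeta+k$, where $a\in\mathbb Z$ and $k\in\mathbb R$;
- a *sum* consumes $x$ and $y$ and produces $x+y$;
- a *negation* consumes $x$ and produces $-x$;
- a *split* consumes $x$ and produces the two wires $x^+$ and $-x^-$.

The **size** is the number of gates. The circuit has **height** $(H_1,H_0)$ if all inputs satisfy $|a|\le H_1$ and $|k|\le H_0$; height $H$ means $(H,H)$. It is **integral** if every $k$ is an integer. It **turns** at $z$ if $z$ is a turning coordinate of some wire.

The functions $x+k$, $x^+$ and $|x|$ can each be obtained from one copy of $x$ with $O(1)$ gates. We need two further properties.

**(P1)** *Fix $\zeta$. If the values of the inputs are changed by amounts whose absolute values sum to $\delta$, then each wire changes by at most $\delta$.* Indeed, start with all inputs and process the other gates in order. The total absolute change on the wires produced but not yet consumed never increases, because $|x^+-y^+|+|x^--y^-|=|x-y|$.

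**(P2)** *Let $\tau(x)=\mathrm{dist}(x,2\mathbb Z)$, let $\kappa>0$, and let $j\ge1$ be an integer. With $O(j)$ gates and constants at most $\kappa2^j$ in absolute value, a wire of value $\kappa x$ can be turned into one of value $\kappa\tau(x)$ for all $|x|\le2^j$.* For $\kappa=1$, take $|x|$ and then apply $x\mapsto|x-2^i|$ for $i=j-1,\dots,1$. These maps preserve $\tau$ and lead into $[0,2]$, where $\tau(x)=1-|x-1|$. In general, multiply all constants by $\kappa$. They are integers if $\kappa$ is.

**Example 1.** By (P2), the function $\tau(q\zeta)$ on $[-1,1]$ has an integral circuit of size $O(\log 2q)$ and height $O(q)$. It turns at all multiples of $1/q$ in $(-1,1)$, and is the analogue of Zadeh's network. Taking one such circuit for each $q\le L$ gives all denominators up to $L$, but needs size at least $L$.

**Lemma 2.** *Let an integral flow circuit have size $N$ and height $(H_1,H_0)$ with $H_1,H_0\ge1$, and let $Z>0$. There is a network without loops or parallel arcs which has $O(N)$ nodes and arcs, costs of $O(N)$ bits, supplies $O(NH_1)$ and capacities $O(N(ZH_1+H_0))$, with the following property. Its function $g$ is finite on $[-Z,Z]$, and every point of $(-Z,Z)$ at which the circuit turns is a turning coordinate of $g$.*

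**Proof.** We first remove the negations. Replace each wire $x$ by two wires carrying $x$ and $-x$. Inputs, sums and splits are doubled; note that splitting $-x$ yields $x^-$ and $-x^+$. A negation merely interchanges the two wires. The new size is at most $2N$.

Number the splits $1,\dots,R$ in topological order, and let $x_i$ be the wire entering split $i$. Let $\mathrm p(j)$ and $\mathrm n(j)$ be the splits which $x_j^+$ and $-x_j^-$ reach through sums only, or $R+1$ if no split is reached. Both exceed $j$, and

$$x_i=\beta_i\zeta+k_i+\sum_{j:\,\mathrm p(j)=i}x_j^+-\sum_{j:\,\mathrm n(j)=i}x_j^-$$

for integers $\beta_i,k_i$ with $\sum_i|\beta_i|\le2NH_1$ and $\sum_i|k_i|\le2NH_0$.

Take nodes $1,\dots,R+1$ with supplies $\beta_i$, where $\beta_{R+1}=-\sum_{i\le R}\beta_i$. For each $j\le R$, add arcs $(j,\mathrm p(j))$ and $(\mathrm n(j),j)$ of cost $2^{R-j}$, for now uncapacitated. Denote their flows by $w_j$ and $w'_j$. If $k_i\ne0$, add an arc of capacity $|k_i|$ and cost $-2^{R+1}$. It goes from $R+1$ to $i$ if $k_i>0$, and in the opposite direction otherwise. When these last arcs are saturated, conservation at node $i\le R$ reads

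$$w_i-w_i'=\beta_iz+k_i+\sum_{j:\,\mathrm p(j)=i}w_j-\sum_{j:\,\mathrm n(j)=i}w'_j. \tag{3.1}$$

Thus $w_j=x_j^+(z)$, $w'_j=x_j^-(z)$ gives a feasible flow. The cost is bounded below, so an optimal flow exists. By Lemma 1, applied after reversing the arcs of negative cost, every optimal flow saturates those arcs.

Suppose an optimal flow has $w_j,w_j'>0$. Remove a little flow from the two arcs $\mathrm n(j)\to j\to\mathrm p(j)$. Send it instead from $\mathrm n(j)$ to $R+1$ along arcs $(i,\mathrm p(i))$, and from there to $\mathrm p(j)$ along arcs $(\mathrm n(i),i)$. The new route costs at most $2\sum_{j<i\le R}2^{R-i}<2\cdot2^{R-j}$, a contradiction. Hence $\min\{w_j,w'_j\}=0$ for all $j$. Induction in (3.1) now shows that $w_j=x_j^+(z)$, $w'_j=x_j^-(z)$ is the unique optimal flow.

Comparing with zero inputs in (P1) gives $|x_j(z)|\le2N(ZH_1+H_0)$ for $|z|\le Z$. We impose this bound, rounded up, as a capacity on the uncapacitated arcs. Then we subdivide arcs to avoid parallel ones. Neither step changes the optimum on $[-Z,Z]$.

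If $g$ is affine on a closed interval around $z$, then interpolating the optimal flows at its ends gives optimal flows throughout. By uniqueness, all $x_j^\pm$ are affine there. So are all other wires, and the circuit does not turn at $z$. $\square$

### 3.2. The lattices associated with a fraction

Until the end of Subsection 3.4, fix an integer $T\ge1$ and let $Q=2^\ell$, where $\ell$ is sufficiently large in terms of $T$. The constants in exponents such as $\ell^{O(T)}$ are absolute. Put

$$S=2\ell+3,\qquad \nu=S+2.$$

We consider fractions $z=p/q\in[0,1]$ in lowest terms with $Q/2<q\le Q$. Call such a fraction **good** for a shift $\theta\in\{0,1/\nu,\dots,(\nu-1)/\nu\}$ if

$$\mathrm{dist}\big(2^j(z+\theta),\mathbb Z\big)\ge\frac1{2\nu}\qquad(0\le j\le S).$$

Since $\nu$ is odd, for each $j$ the $\nu$ points $2^j(z+\theta)$ are equally spaced modulo 1. Each $j$ therefore excludes at most one shift. As $S+1<\nu$, *every fraction is good for some shift*.

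Fix $\theta$ from now on. For good $z$, define the digits $\xi_j=\lfloor2^j(z+\theta)\rfloor \bmod 2$ and the approximations

$$z_0=0,\qquad z_s=\sum_{j=0}^s\xi_j2^{-j}-\theta\quad(1\le s\le S).$$

Then $|z-z_s|\le2^{-s}$ for all $s$. A **form** is a function $f(\zeta)=a\zeta+k$ with real coefficients. On forms we use the Euclidean norms

$$\|f\|_s=\big(a^2+4^sf(z_s)^2\big)^{1/2},\qquad |f|_s=\big(a^2+4^sf(z)^2\big)^{1/2}.$$

Since $2^s|f(z)-f(z_s)|\le|a|$, each of these norms is at most twice the other. Also, $|f|_s$ is nondecreasing in $s$. Therefore

$$\|f\|_{s'}\le4\|f\|_{s}\quad(s'\le s),\qquad |f(z)|\le2^{1-s}\|f\|_s. \tag{3.2}$$

Under $\|\cdot\|_s$, the forms with integral coefficients make up a lattice of determinant $2^s$. Its nonzero elements have norm at least 1.

A basis $(u,v)$ of a plane lattice is **reduced** if $\|u\|\le\|v\|$ and $|\langle u,v\rangle|\le\|u\|^2/2$. It is classical that $\|u\|$ and $\|v\|$ are then the two successive minima (see Nguyen and Stehlé, 2009). The angle between $u$ and $v$ lies between $60^\circ$ and $120^\circ$. Hence $\|u\|^2$ is at most twice the determinant, and

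$$\max\{\|\alpha_1u\|,\|\alpha_2v\|\}\le2\|\alpha_1u+\alpha_2v\|\qquad(\alpha_1,\alpha_2\in\mathbb R). \tag{3.3}$$

**Lemma 3.** *Let $z=p/q$ be good, let $0\le s\le S$, and let $(u,v)$ be reduced for $\|\cdot\|_s$. Then $\|u\|_s\le\|v\|_s\le34Q$. If $s=S$, then $u=\pm(q\zeta-p)$.*

**Proof.** The form $f^*=q\zeta-p$ has $|f^*|_s=q\le Q$. Choose integers $a,k$ with $ap+kq=1$ and $0\le a<q$. The form $f'=a\zeta+k$ is independent of $f^*$, and $|f'|_s\le q+2^S/q\le17Q$. This proves the first claim.

An integral form $f$ which is not an integer multiple of $f^*$ has $|f(z)|\ge1/q$. By (3.2), $\|f\|_S\ge2^{S-1}/Q=4Q>\|f^*\|_S$. This proves the second claim. $\square$

By (3.2), the coefficients of all these bases are $O(Q)$.

### 3.3. Calculate the reduced bases

We use Boolean circuits with inputs $\xi_0,\dots,\xi_S$, constants, NOT gates and two-input AND gates. Their values may be reused freely. Define the **load** of the input $\xi_j$ as $2^j$, that of a constant as 1, and that of any other gate as the sum of the loads of its arguments. The load of a circuit is the largest load of an output.

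Addition, multiplication, comparison and integer division of $O(\ell)$-bit integers have Boolean circuits of size $\ell^{O(1)}$ and depth $O(\log\ell)$. For division, this is the theorem of Beame et al. (1986). We call a computation of this size and depth **shallow**. It multiplies the largest load of its arguments by at most $\ell^{O(1)}$.

**Lemma 4.** *For each $0\le s\le S$ there is a Boolean circuit of size $\ell^{O(T)}$ and load at most $2^{s+S/T}\ell^{O(T)}$ which, for every good $z$, outputs a reduced basis for $\|\cdot\|_s$.*

**Proof.** For $s=0$, output the constant basis $(\zeta,1)$, with load 1. For $s\ge1$, let $1\le r\le\ell$ be a block length to be chosen below, and put $s'=\max\{s-r,0\}$. Compute recursively a reduced basis $(u,v)$ for $\|\cdot\|_{s'}$.

Let $u'=\alpha_1u+\alpha_2v$ be a shortest nonzero lattice vector for $\|\cdot\|_s$. Then $\alpha_1,\alpha_2$ are coprime, and (3.2) and (3.3) give

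$$|\alpha_1\alpha_2|\,2^{s'}\le\|\alpha_1u\|_{s'}\|\alpha_2v\|_{s'}\le4\|u'\|_{s'}^2\le64\|u'\|_s^2\le2^{s+7}.$$

So $(\alpha_1,\alpha_2)$ belongs to the fixed list of coprime pairs with $|\alpha_1\alpha_2|\le2^{r+7}$. This list has length $O(r2^r)$.

For each pair in the list, fix integers $\alpha_3,\alpha_4$ of absolute value at most $2^{r+7}$ with $\alpha_1\alpha_4-\alpha_2\alpha_3=1$. Compute the candidate $(u',v')$ given by

$$u'=\alpha_1u+\alpha_2v,\qquad v''=\alpha_3u+\alpha_4v,\qquad v'=v''-\Big\lfloor\frac{\langle u',v''\rangle_s}{\|u'\|_s^2}+\frac12\Big\rfloor u'.$$

The candidate *passes* if $\|u'\|_s\le\|v'\|_s$. Every passing candidate is a reduced basis, and at least one candidate passes. Inner products of integral forms become integers after multiplication by $\nu^2$. Hence each candidate and its test are shallow computations from $u,v,\xi_0,\dots,\xi_s$.

We output the first passing candidate, one bit at a time. For a sublist $I$, let $\mathrm{any}(I)$ be the disjunction of its tests. Let $\mathrm{sel}(I)$ be the required bit of its first passing candidate, or 0 if there is none. If $I_1,I_2$ are the two halves of $I$, then

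$$\mathrm{sel}(I)=\mathrm{sel}(I_1)\vee\big(\neg\,\mathrm{any}(I_1)\wedge\mathrm{sel}(I_2)\big).$$

For the whole list, this gives a formula with $O(r^22^r)$ leaves. The load $\Lambda_s$ therefore satisfies

$$\Lambda_s\le\ell^{C_0}2^r\max\{\Lambda_{s'},2^s\}$$

with an absolute constant $C_0$. By induction, $\Lambda_s\le\ell^{C_0\lceil s/r\rceil}2^{s+r}$.

Choose $r=\lceil C_0T\log\ell\rceil$, which is at most $\ell$ for large $\ell$. Then $2^r=\ell^{O(T)}$ and $\ell^{C_0\lceil s/r\rceil}\le\ell^{C_0}2^{S/T}$. There are at most $S$ rounds, each of size $2^r\ell^{O(1)}$. $\square$

The next lemma explains the definition of load. A Boolean value can be represented by an amount $\lambda$ of flow, and the height needed is about $\lambda$ times the load. We shall use it with very small $\lambda$.

**Lemma 5.** *Let a Boolean circuit of size $N$ and load $\Lambda$ have a single output $\chi$, and let $\lambda>0$. There is a flow circuit, not necessarily integral, of size $O(N+\ell^2)$ and height $O(1+\nu\lambda\Lambda)$, whose output at every good $z$ is $\lambda$ if $\chi=1$ and $-\lambda$ if $\chi=0$. The implied constants are absolute.*

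**Proof.** Delete the gates which do not lead to the output. For a gate $\omega$, let $\mu_\omega$ be $2\lambda$ times the number of directed paths from $\omega$ to the output. The definition of load gives $\mu_\omega\cdot\mathrm{load}(\omega)\le2\lambda\Lambda$. We represent the values 0 and 1 of $\omega$ by $0$ and $\mu_\omega$, and subtract $\lambda$ at the output.

Except at the output, $\mu_\omega$ is the sum of $\mu_{\omega'}$ over all uses of $\omega$ by gates $\omega'$. Given $x\in\{0,\mu+\mu'\}$, split $x-\mu$ and add $\mu$ to the second wire. This yields copies of the same bit in $\{0,\mu'\}$ and in $\{0,\mu\}$. Repeating this, we supply each gate with arguments on its own scale $\mu$. On that scale, NOT is $\mu-x$ and AND is $(x+y-\mu)^+$. These steps use $O(N)$ gates and constants at most $2\lambda\Lambda$ in absolute value.

It remains to produce the digit $\xi_j$ on its scale $\mu$, where $2^j\mu\le2\lambda\Lambda$. Put

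$$e=\tau\big(2^j(z+\theta)-\tfrac12\big)-\tfrac12 .$$

As $z$ is good, $e\ge1/(2\nu)$ if $\xi_j=1$, and $e\le-1/(2\nu)$ if $\xi_j=0$. Let $\kappa=2^{-j}\lceil2^{j+1}\nu\mu\rceil\ge2\nu\mu$. The input $\kappa(2^j(\zeta+\theta)-\frac12)$ has the integral slope $\kappa2^j\le1+4\nu\lambda\Lambda$. By (P2), we obtain $\kappa e$ from it with $O(\ell)$ gates and height $O(\kappa2^j)$. Then $\mu-(\mu-(\kappa e)^+)^+=\mu\xi_j$. There are $O(\ell)$ digits, so the size bound follows. $\square$

### 3.4. Remove the real constants

We work in $T$ levels. The integral forms produced at one level serve as approximate constants for the next level, and sums of them give its exact outputs.

For $0\le t\le T$, put

$$s_t=\lceil tS/T\rceil,\qquad M_t=34Q\cdot10^{T-t}.$$

Let $(u_t,v_t)$ be the basis computed in Lemma 4 for $s=s_t$. The **targets of level $t$** are the following integral forms, each of which depends on the good fraction $z$.

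**(a)** For $e\in\{u_t,v_t\}$ and each integer $0\le j\le\log M_t$, the form $[2^je]$. It equals $2^je$ if $\|2^je\|_{s_t}\le M_t$, and $0$ otherwise.

**(b)** For each multiple $\gamma\in[0,1)$ of $2^{-S}$, the form $\rho_t(\gamma)$. It is obtained by writing the constant form $\gamma$ as $\alpha_1u_t+\alpha_2v_t$ and replacing each $\alpha_i$ by $\lfloor\alpha_i+\frac12\rfloor$.

By Lemma 3,

$$\|\rho_t(\gamma)-\gamma\|_{s_t}\le34Q. \tag{3.4}$$

**Definition 3.** A flow circuit **realizes** a target if, for every good $z$, its output coincides in a neighborhood of $z$ with the form which the target assigns to $z$.

The circuit itself must not depend on $z$.

**Lemma 6.** *Every target of level $t$ is realized by an integral flow circuit of size $\ell^{O(Tt)}$ and height $Q^{1+4/T}\ell^{O(T)}$.*

**Proof.** We use induction on $t$. Since $z_0=0$ and $(u_0,v_0)=(\zeta,1)$, a target of level 0 does not depend on $z$. Its coefficients are at most $M_0$ in absolute value, so one input realizes it. Now let $f$ be a target of level $t\ge1$.

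*(1) Express $f$ through targets of level $t-1$.* Put $f_0=0$ if $f$ is of type (a), and $f_0=\rho_{t-1}(\gamma)$ if $f=\rho_t(\gamma)$. In both cases, (3.2) and (3.4) give $\|f-f_0\|_{s_{t-1}}\le5M_t$. Write

$$f-f_0=\alpha_1u_{t-1}+\alpha_2v_{t-1}$$

with integers $\alpha_1,\alpha_2$. By (3.3), both summands have norm at most $10M_t=M_{t-1}$. In particular, $|\alpha_i|\le M_{t-1}$. Moreover, $[2^ju_{t-1}]=2^ju_{t-1}$ whenever $2^j\le|\alpha_1|$, and likewise for $v_{t-1}$ and $\alpha_2$. Expanding $|\alpha_1|$ and $|\alpha_2|$ in binary, we get

$$f=f_0+\sum_{e\in\{u_{t-1},v_{t-1}\}}\ \sum_{0\le j\le\log M_{t-1}}\big(\chi_{e,j}[2^je]-\chi'_{e,j}[2^je]\big), \tag{3.5}$$

where the bits $\chi_{e,j}$ and $\chi'_{e,j}$ encode the positive and negative parts of the coefficients.

These $O(\ell)$ bits are shallow computations from the bases of levels $t-1$ and $t$ and the digits $\xi_0,\dots,\xi_{s_t}$. By Lemma 4, each has a Boolean circuit of size $\ell^{O(T)}$ and load

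$$\Lambda\le2^{s_t+S/T}\ell^{O(T)}.$$

*(2) Compute each bit approximately.* Let $\chi$ be one of the bits. Let $N=\ell^{O(T)}$ be the size bound which Lemma 5 gives for $\chi$; it does not depend on $\lambda$. Apply that lemma with

$$\lambda=(N+2)\eta,\qquad\text{where }\ \eta=2^{1-s_{t-1}}M_{t-1}.$$

Since $s_t-s_{t-1}\le S/T+1$, the resulting circuit has height

$$O(1+\nu\lambda\Lambda)\le Q\,2^{2S/T}\ell^{O(T)}\le Q^{1+4/T}\ell^{O(T)}. \tag{3.6}$$

Consider an input $a\zeta+k$ of this circuit, and round $k-\lfloor k\rfloor$ down to a multiple $\gamma$ of $2^{-S}$. Replace the input by the sum of $a\zeta+\lfloor k\rfloor$ and the output of a new copy of the circuit realizing $\rho_{t-1}(\gamma)$. By (3.2) and (3.4), its value at a good $z$ changes by at most

$$2^{1-s_{t-1}}\cdot34Q+2^{-S}\le\eta.$$

After all inputs are replaced, the circuit is integral. By (P1), its output $y$ differs at $z$ from the old output by at most $N\eta$. Hence $y(z)\ge2\eta$ if $\chi=1$, and $y(z)\le-2\eta$ if $\chi=0$.

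*(3) Compute each term exactly.* Let $x$ be the output of a circuit realizing the form $[2^je]$ which $\chi$ multiplies in (3.5). By (3.2), $|x(z)|\le\eta$. Take two identical copies of the entire circuit for $y$, and compute

$$(x+y)^+-y^+.$$

By continuity, $y$ has constant sign and $|y|>|x|$ near $z$. So this expression equals $\chi x$ in a neighborhood of $z$: the errors in the two copies of $y$ cancel.

We build every term of (3.5) from separate copies, and add the terms to a circuit for $f_0$. The result realizes $f$. It consists of $\ell^{O(T)}$ circuits of level $t-1$ and $\ell^{O(T)}$ further gates, which proves the size bound. The height is a maximum over the inputs, so (3.6) and the induction hypothesis prove the height bound. $\square$

### 3.5. The network for the set $F(D,X)$

From now on, $0<\varepsilon\le1$ is fixed and implied constants may depend on $\varepsilon$. The letter $C$ denotes a sufficiently large absolute constant, not necessarily the same in different statements.

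**Corollary 1.** *For every power of two $Q\ge2$, there is an integral flow circuit $\mathcal C_Q$ of size $O((\log Q)^{C/\varepsilon^2})$ and height $O(Q^{1+\varepsilon/2})$ which turns at every fraction $p/q\in[0,1]$ in lowest terms with $Q/2<q\le Q$.*

**Proof.** Take $T=\lceil16/\varepsilon\rceil$. For the finitely many $Q$ which are too small for the preceding subsections, use one input $q\zeta-p$ and one split for each fraction.

For the other $Q$, Lemma 3 shows that the target $[2^0u_T]$ equals $\pm(q\zeta-p)$ at every good $p/q$. Realize it by Lemma 6 and feed the output into a split. This circuit turns at every good fraction. Take the disjoint union of these circuits over the $\nu$ shifts. $\square$

**Theorem 2.** *Let $D,X$ be positive integers and $L=\max\{D,X,2\}$. There is a network without loops or parallel arcs such that:*

*(1) its numbers of nodes and arcs and the bit lengths of its costs are $O((\log L)^{C/\varepsilon^2})$;*

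*(2) its capacities are $O(DL^\varepsilon)$ and its supplies satisfy $|\beta_i|=O(XL^\varepsilon)$;*

*(3) $g$ is finite for $|z|\le2D/X$, and every element of $F(D,X)$ is a turning coordinate of $g$.*

**Proof.** We first build an integral circuit $\mathcal C(D,X)$ of height $(O(XL^{\varepsilon/2}),O(DL^{\varepsilon/2}))$. It will turn at $0$ and at every $z=p/q$ in lowest terms with $1\le q\le p\le D$ and $q\le X$.

The integers are covered by a circuit computing $\tau(\zeta)$ for $|\zeta|\le2D$. If $q\ge2$, let $Q$ be the power of two with $Q/2<q\le Q$. Then $Q<2\min\{D,X\}$ and $z<2D/Q$. In $\mathcal C_Q$, replace each input $a\zeta+k$ with $a\neq0$ by a circuit computing $a\tau(\zeta)+k$ for $|\zeta|\le2D/Q$. By (P2) with $\kappa=|a|$, this needs slopes $O(Q^{1+\varepsilon/2})$ and integral constants $O(DQ^{\varepsilon/2})$.

Each wire $x(\zeta)$ of $\mathcal C_Q$ becomes $x(\tau(\zeta))$ on this range. Near $z$, the function $\tau$ is affine with slope $\pm1$, and $\tau(z)\in(0,1)$ has denominator $q$. Hence the new circuit turns at $z$. Let $\mathcal C(D,X)$ be the union of these $O(\log L)$ circuits.

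Next, interchange $a$ and $k$ in every input of $\mathcal C(X,D)$. The result again has height $(O(XL^{\varepsilon/2}),O(DL^{\varepsilon/2}))$. Sums, negations and splits commute with multiplication by positive numbers, so each wire $x(\zeta)$ becomes $\zeta x(1/\zeta)$ for $\zeta>0$. This circuit therefore turns at every $p/q$ with $1\le p\le q\le X$ and $p\le D$.

Take the union of the two circuits, and add a copy with all slopes negated. The result turns at all $p/q$ with $|p|\le D$ and $1\le q\le X$, and thus on all of $F(D,X)$. Apply Lemma 2 with $Z=2D/X$. The polylogarithmic factors in the capacities and supplies are $O(L^{\varepsilon/2})$. $\square$

## 4. Applications to the Hitchcock and assignment problems

In this section, we embed the network of Theorem 2 in the sub-problem (2.1) of two classical problems. In both, the variables are the cells of a matrix with prescribed row and column sums. So (2.1) is a minimum cost flow problem, and Lemma 1 applies to it.

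### 4.1. The Hitchcock problem under weighted $l_1$ norm

The Hitchcock problem with positive supplies $a_i$ and demands $b_j$ is

$$(HC)\qquad\min\Big\{\sum_{i,j}c_{ij}x_{ij}\ \Big|\ \sum_jx_{ij}=a_i,\ \sum_ix_{ij}=b_j,\ x\ge0\Big\}.$$

**Theorem 3.** *Let $D,X$ be positive integers and $L=\max\{D,X,2\}$. There is a Hitchcock problem with $O((\log L)^{C/\varepsilon^2})$ sources and terminals and positive integral costs, together with an integral feasible solution $x^0$ and positive integral weights $d$, such that*

$$d_{max}=O(DL^\varepsilon),\qquad x^0_{max}=O(XL^\varepsilon),$$

*and every element of $F(D,X)$ is a turning coordinate of $\psi$. In particular, each element of $F(D,X)$ is the unique critical value for an interval of target values $K$.*

**Proof.** Take the network $(V,E)$ of Theorem 2 with $\varepsilon/2$ in place of $\varepsilon$. We adapt the reduction of transshipment to transportation due to Orden (1956). Index both sources and terminals by $V\cup\{0\}$, where $0\notin V$. Put

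$$x^0_{ii}=1\quad(i\in V\cup\{0\}),\qquad x^0_{i0}=1+\beta_i^+,\quad x^0_{0i}=1+\beta_i^-\quad(i\in V),$$

and $x^0_{ij}=0$ elsewhere. The supplies and demands are the row and column sums of $x^0$. Costs and weights are chosen as follows.

- A cell $e=(i,j)\in E$ has cost $c_e$ and weight $U_e$.
- A diagonal cell has cost $0$ and weight $W=\lceil2D\|x^0\|_1/X\rceil+\sum_eU_e+|V|$.
- Every other cell is *penalized*. It has weight $1$ and cost $M=1+\sum_{e\in E}|c_e|$.

The bounds on $d_{max}$ and $x^0_{max}$ follow from Theorem 2.

Let $|z|\le2D/X$, and fix the penalized cells of (2.1) at their lower bounds. Thus $w_{i0}=w_{0i}=-1$ for $i\in V$, and the other penalized cells are $0$. For $i\in V$, the equation of row $i$ minus that of column $i$ is the conservation law at $i$ with supply $z\beta_i$. For $i=0$, the two equations coincide because $\sum_i\beta_i=0$. The row equations then determine the diagonal entries, and these automatically lie in $[-W,W]$.

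Hence such solutions correspond exactly to the feasible flows of the network. By Lemma 1,

$$h(z)=g(z)-2|V|M\qquad(|z|\le2D/X).$$

Finally, add a common constant to all costs to make them positive. This changes $h$ by a linear function, and so preserves its turning coordinates. $\square$

Theorem 1 bounds the number of turning coordinates by $O(n^2d_{max}x^0_{max})$. The exponent of the product cannot be lowered.

**Corollary 2.** *There is no $\delta>0$ such that the number of turning coordinates is at most $\mathrm{poly}(n)\,(d_{max}x^0_{max})^{1-\delta}$ for all Hitchcock problems with integral $d$ and $x^0$. The bound $\mathrm{poly}(n)(d_{max}+x^0_{max})$ also fails.*

**Proof.** We may assume $\delta<1$. Take $D=X=L$ and $\varepsilon=\delta$ in Theorem 3. The set $F(L,L)$ contains the Farey sequence of order $L$, which has $\Omega(L^2)$ terms. The two proposed bounds are $L^{2-2\delta^2}$ and $L^{1+\delta}$, up to polylogarithmic factors. $\square$

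### 4.2. The assignment problem under unit $l_1$ norm

Now let the matrix be $N\times N$ with all supplies and demands equal to 1. Let $x^0$ be a permutation matrix and let all weights be 1. Large supplies and capacities are no longer available, so we replace them by large groups of rows and cells.

**Theorem 4.** *For the $N\times N$ assignment problem under unit $l_1$ norm, the maximum number of turning coordinates over all cost matrices is at most $N^3+N^2+1$ and at least $N^{3-o(1)}$.*

**Proof.** The upper bound is Theorem 1 with $\|d\|_1=N^2$ and $\sigma\le N$.

For the lower bound, fix $\varepsilon$ and let $N$ be large. Apply Theorem 2 with $X=\lfloor N^{1/(1+3\varepsilon)}\rfloor$ and $D=X^2$. Let $k\ge8$ be a polylogarithmic integer bound on the numbers of nodes and arcs. Choose an integer $H=O(X^{1+2\varepsilon})$ with

$$H\ge X,\qquad|\beta_v|\le H,\qquad U_e\le HX,$$

and put $B=16kH$. For large $N$, we have $X\ge8k$ and $N\ge kB$.

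Add isolated nodes of supply zero until $|V|=\lfloor N/B\rfloor$. Choose integers $B_v\in[B,2B]$ of sum $N$. Partition the columns into sets $C_v$ of size $B_v$, and the rows into sets $R_v$ of size $B_v+\beta_v\in[B/2,3B]$. The cells of each block $R_v\times C_v$ get cost $0$.

For each arc $e=(v,v')$, take a square of side $B/2$ in $R_v\times C_{v'}$. Select $U_e$ of its cells by filling its cyclic diagonals one after another, and give them cost $c_e$. We call these cells the *bundle* of $e$. The number of diagonals needed is

$$\lceil2U_e/B\rceil\le\frac X{8k}+1\le\frac X{4k}\le\frac B2 .$$

Thus the bundle fits, and each row or column contains at most $X/4$ bundle cells in total. Distinct bundles and blocks are disjoint, since there are no loops or parallel arcs.

All remaining cells are penalized with a cost $M$ as in Lemma 1. Each row or column has at most $3B+X/4\le N/2$ cells which are not penalized. By Hall's theorem, the penalized cells contain a perfect matching. We take it as $x^0$.

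Let $z+1\in[X/2,X]$, and fix the penalized cells of (2.1) at their lower bounds. These are $-1$ on the matching and $0$ elsewhere. The other cells must lie in $[0,1]$ and have all row and column sums equal to $z+1$. Summing such a solution over each bundle gives a feasible flow with supplies $(z+1)\beta_v$ and the same cost on the non-penalized cells.

Conversely, take any feasible flow with these supplies, and spread the flow of each arc evenly over its bundle. The amounts $r_i$ and $r'_j$ still required in row $i$ and column $j$ lie in $[X/4,X]$. By flow conservation,

$$\sum_{i\in R_v}r_i=\sum_{j\in C_v}r'_j=:\Sigma_v\ge BX/4.$$

Setting $w_{ij}=r_ir'_j/\Sigma_v\le4X/B\le1$ on $R_v\times C_v$ completes the solution at no further cost. By Lemma 1,

$$h(z)=g(z+1)-NM\qquad(X/2\le z+1\le X).$$

The open interval $(X/2,X)$ contains $\Omega(X^3)$ fractions with denominator at most $X$, and all of them lie in $F(X^2,X)$. Hence $h$ has $\Omega(N^{3/(1+3\varepsilon)})$ turning coordinates. As $\varepsilon$ is arbitrary, the theorem follows. $\square$

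## 5. Conclusions and further research

We have shown that the arithmetic restrictions on turning coordinates are essentially the only ones. They always lie in a set $F(D,X)$, and a Hitchcock problem of polylogarithmic size can have every element of such a set as a turning coordinate, with only slightly larger data. Consequently, a method which traces all pieces of $\Phi(K)$ can need $(d_{max}x^0_{max})^{1-\varepsilon}$ steps, although Jia et al. (2023) handle a single value of $K$ with logarithmically many sub-problems. The two applications in their paper also behave differently. The number of pieces is at most linear in the weights for shortest paths, while it can be nearly quadratic in the data for the Hitchcock problem.

Our lower bounds determine exponents only, and the construction is far too large for numerical use. We do not know whether the factor $L^\varepsilon$ in Theorem 3 can be made polylogarithmic while the size stays polylogarithmic. We also leave open whether the maximum in Theorem 4 is $\Theta(N^3)$, and what the corresponding numbers are when the adjustments $\bar c_j-c_j$ are bounded.
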